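# When first derivatives guarantee metric subregularity: systems with nested and repeated functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider constraint systems given by a formula in which finitely many $C^1$ functions may be nested and repeated. We ask when the formula, together with the values and first derivatives of these functions at a solution, guarantees metric subregularity. For finite dimensional systems with piecewise affine operations and a polyhedral constraint set, convex or not, we give a finite linear test that is necessary and sufficient. If the test is passed, a Lipschitz error bound holds uniformly under small Lipschitz changes of the functions. If it fails, some $C^\infty$ functions with the prescribed first order data admit no Hölder error bound. For affine operations and a closed convex constraint set in a Banach space, the guarantee holds exactly when a canonical reduced system satisfies Robinson's condition and the reduction obeys an error bound. For convex polyhedra with rational data, this can be decided in polynomial time.

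**Key Words.** Metric subregularity, error bound, polyhedral multifunction, smooth-convex system, partition refinement.

**AMS subject classifications.** 49J53, 90C31, 47H04

## 1 Introduction

Let $G:X\rightrightarrows Y$ be a multifunction between Banach spaces and let $\bar y\in G(\bar x)$. One calls $G$ *metrically subregular* at $(\bar x,\bar y)$ if, for some $\kappa>0$,

$$d(x,G^{-1}(\bar y))\le \kappa\, d(\bar y,G(x))\quad\text{for all } x \text{ near } \bar x. \tag{1}$$

It is *metrically regular* there if (1) holds uniformly with $\bar y$ replaced by any nearby $y$. It is *strongly subregular* if (1) holds and $\bar x$ is isolated in $G^{-1}(\bar y)$. Estimate (1) underlies multiplier rules, exact penalties and convergence rates of algorithms, so one would like to verify it from derivatives at $\bar x$.

Gfrerer [7] gave a first order sufficient condition for (1). He also showed that, when it fails, subregularity is destroyed by a $C^1$ perturbation vanishing at $\bar x$ together with its derivative. Ngai and Tinh [17] proved an analogous statement for the strong slope and studied the mixed smooth-convex inclusion

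$$0\in g(x)-F(x), \tag{2}$$

where $g$ is $C^1$ and $F$ has closed convex graph. By their Proposition 8, which extends a result of [7], Gfrerer's condition holds for (2) only if $g-F$ is metrically regular or strongly subregular. Thus $Dg(\bar x)$ certifies nothing beyond the two classical cases. Constant rank, quasi-normality and second order conditions [2], [3], [4], [7], [17] go further by using higher derivatives or information on a neighborhood.

Many useful error bounds have another source, namely the way the system is put together. The theorems of Hoffman [11] and Robinson [19] use polyhedrality. The error bound of Luo and Tseng [15] uses the fact that the nonlinearity sees only a linear image of the variable. Gfrerer and Klatte [8] split off a subsystem already known to be subregular. Error bounds for generalized Nash equilibria [12] exploit the repetition of a constraint. These are all sufficient conditions. On the side of necessity, the radius theorems [5], [9] perturb the mapping as a whole, and the structured theory of [13] concerns surjectivity.

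Our purpose is to determine everything that first derivatives can certify once the formula is known. Section 2 sets up the problem and gives a criterion for arbitrary closed constraint sets. The main result, Theorem 6, is a finite necessary and sufficient test for polyhedral systems in finite dimensions. Robinson's theorem and the polyhedral case of Gfrerer's condition, which are incomparable, are its two extreme cases. When no function is repeated, the test is passed for almost all values of the derivatives. Moreover, every subregular finite system of $C^1$ equations and inequalities in $\mathbb R^n$ can be written by a formula that passes it.

Theorem 10 treats convex constraint sets in Banach spaces. There, subregularity guaranteed by first derivatives is always metric regularity of a reduced system. One obtains that system by fixing the evaluations whose arguments cannot move and merging those whose arguments cannot separate.

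The partition refinement that we use is of the kind employed in [1] to detect equal expressions in programs. The principle that robust coincidences are described by a stable partition appears, for hyperbolic equilibria of networks, in [10]. The Lyusternik–Graves iteration is classical, and sums of localized perturbations are used in [7], [17].

## 2 Metric subregularity of systems given by a formula

Let $Z$ be a Banach space and let $C\subseteq Z$ be closed, with $0\in C$. We are given finitely many *symbols* $s$, each with Banach spaces $U_s,V_s$, and *occurrences* $j=1,\dots,N$. Occurrence $j$ has a symbol $s(j)$ and bounded linear maps $B_j:Z\to U_{s(j)}$ and $E_j:Z\to V_{s(j)}$. For a family $h$ of mappings $h_s:U_s\to V_s$, consider the system

$$z\in C,\qquad E_jz=h_{s(j)}(B_jz),\quad j=1,\dots,N. \tag{3}$$

Give $V:=\prod_jV_{s(j)}$ the maximum norm, and write

$$Ez:=(E_jz)_j,\qquad h(Bz):=(h_{s(j)}(B_jz))_j,\qquad G_h(z):=Ez-h(Bz).$$

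Let $S_h$ be the solution set of (3). Let $\mathcal H$ be the Banach space of $C^1$ families with $h_s(0)=0$, $Dh_s(0)=0$ and finite norm $\max_s\sup\|Dh_s\|$. Let $\mathcal L_\varepsilon$ be the set of $\varepsilon$-Lipschitz families with $h_s(0)=0$.

**Definition 1** *System (3) is stably subregular if for every $h\in\mathcal H$ there is $\kappa>0$ such that*

$$d(z,S_h)\le\kappa\|G_h(z)\| \tag{4}$$

*for all $z\in C$ near $0$.*

To see how (3) arises, consider a formula that computes $y(x)=(y_1,\dots,y_q)$ step by step and ends with the requirement $(x,y(x))\in\Gamma$, where $\Gamma$ is closed. Each step acts on $x$ and the earlier results. It either evaluates a $C^1$ function $f_s$ at an affine expression, or applies a fixed continuous piecewise affine map. If steps of the second kind occur, we assume that the spaces are finite dimensional and $\Gamma$ is a finite union of polyhedra.

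Put $z=(x,y)$, and let $C$ consist of the points of $\Gamma$ that satisfy the steps of the second kind. Evaluations of one function at different reference arguments receive different symbols, since its germs there are independent. Move the reference solution to $0$, and split $f_s$ into its first order Taylor polynomial and a remainder $h_s$. The steps of the first kind become the equations in (3), with the derivatives of the $f_s$ absorbed into $E$.

For $z\in C$ near $0$, induction over the steps gives $\|y-y(x)\|=O(\|G_h(z)\|)$. Also, $d((x,y(x)),C)=O(d((x,y(x)),\Gamma))$, either because $C=\Gamma$ or by Hoffman's bound. The maps $y(\cdot)$ and $G_h$ are Lipschitz near $0$, and $G_h(x,y(x))=0$. Hence (4) is equivalent to subregularity of $x\mapsto(x,y(x))-\Gamma$, and the same holds for Hölder error bounds. For (2), one takes $C=\operatorname{gph}F$ and the single equation $y=g(x)$.

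We need some notation. For each symbol $s$, add a *dummy* occurrence $0_s$ with $B_{0_s}=0$ and $E_{0_s}=0$, and set $v_{0_s}:=0$ for $v\in V$. A *pair* $(i,j)$ consists of two occurrences of the same symbol, possibly equal or dummy. Write

$$B_{ij}:=B_i-B_j,\qquad E_{ij}:=E_i-E_j,\qquad v_{ij}:=v_i-v_j.$$

Let $p$ be the number of pairs and let $\beta:=\max\{1,\|B_1\|,\dots,\|B_N\|\}$. We call $v\in V$ *$\varepsilon$-compatible with $z$* if

$$\|v_{ij}\|\le\varepsilon\|B_{ij}z\|\quad\text{for all pairs}.$$

If $h\in\mathcal L_\varepsilon$, then $h(Bz)$ has this property. Closed balls are denoted by $\mathbb B(b,r)$.

**Theorem 2** *The following statements are equivalent.*

*(i). System (3) is stably subregular.*

*(ii). There are $\kappa,\varepsilon,r>0$ such that (4) holds for all $h\in\mathcal L_\varepsilon$ and all $z\in C$ with $\|z\|<r$.*

*(iii). There are $a,\varepsilon,r>0$ such that, whenever $z\in C$, $\|z\|<r$ and $v$ is $\varepsilon$-compatible with $z$, some $z'\in C$ satisfies*

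$$\|z'-z\|\le a\|Ez-v\|,\qquad \|Ez'-v\|\le\tfrac14\|Ez-v\|.$$

The proof uses the following interpolation lemma, valid in any Banach spaces $U,W$. Put $c:=(1+6N^2)^N$.

**Lemma 3** *Let $b_0=0,b_1,\dots,b_m\in U$, with $m\le N$, have mutual distances at least $\eta>0$. Let $v_0=0,v_1,\dots,v_m\in W$ satisfy $\|v_i-v_k\|\le\varepsilon\|b_i-b_k\|$. Then there is a $c\varepsilon$-Lipschitz $C^\infty$ map $U\to W$, bounded with all its derivatives, that equals $v_i$ on $\mathbb B(b_i,\eta/(3N))$ for each $i$.*

*Proof.* For $k<i$, choose a functional $\ell$ of norm one with $\ell(b_i-b_k)=\|b_i-b_k\|$, and put $t(b):=\ell(b-b_k)/\|b_i-b_k\|$. The numbers $t(b_0),\dots,t(b_m)$ include $0$ and $1$, so they miss an open interval $I\subseteq(0,1)$ of length at least $1/N$. Take a smooth function $\theta$ with $0\le\theta'\le6N$, equal to $0$ to the left of the middle third of $I$ and to $1$ to its right. Then $\theta\circ t$ is constant on each of the prescribed balls, and it equals $0$ at $b_k$ and $1$ at $b_i$.

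Let $\chi_i$ be the product of these functions over $k<i$. Its Lipschitz constant is at most $6N^2/r_i$, where $r_i:=\min_{k<i}\|b_i-b_k\|$. Define

$$q_0:=0,\qquad q_i:=q_{i-1}+\chi_i\cdot(v_i-q_{i-1}(b_i)).$$

Then $q_i(b_k)=v_k$ for $k\le i$. If $L_i$ is the Lipschitz constant of $q_i$, we have $\|v_i-q_{i-1}(b_i)\|\le(\varepsilon+L_{i-1})r_i$. Hence $\varepsilon+L_i\le(1+6N^2)(\varepsilon+L_{i-1})$, and $q_m$ is the required map. □

Let $\mathcal D(z)\subseteq\mathcal H$ be the space of $C^\infty$ families $\varphi$, bounded with all their derivatives, such that $\varphi_{s(j)}$ is constant near $B_jz$ for every occurrence $j$. The dummies are included, so each $\varphi_s$ vanishes near $0$. Applying Lemma 3 to the distinct points among the $B_jz$, symbol by symbol, gives

$$v\text{ is $\varepsilon$-compatible with }z\ \Longrightarrow\ v=\varphi(Bz)\text{ for some }\varphi\in\mathcal D(z)\cap\mathcal L_{c\varepsilon}. \tag{5}$$

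We also recall the Lyusternik–Graves iteration. Let $h\in\mathcal L_1$ and $0<r_0\le\infty$. Suppose that every $z\in C$ with $\|z\|<r_0$ admits $z'\in C$ with

$$\|z'-z\|\le a\|G_h(z)\|,\qquad\|G_h(z')\|\le\tfrac12\|G_h(z)\|. \tag{6}$$

Then (4) holds with $\kappa=2a$ whenever $z\in C$ and $(1+2a(\|E\|+\beta))\|z\|<r_0$. Indeed, the steps have total length at most $2a\|G_h(z)\|$, so the iterates stay in the admissible ball and converge to a point of $S_h$.

*Proof of Theorem 2.* (i)⇒(ii). Let $\mathcal H_n$ be the set of $h\in\mathcal H$ for which (4) holds with $\kappa=n$ on $C\cap\mathbb B(0,1/n)$. By Baire's theorem, some $\mathcal H_n$ is dense in an open ball with center $h^0$ and radius $\alpha\le1/(16n\beta)$. Put $\varepsilon:=\alpha/(4c)$. Choose $r_0\le1/n$ such that each $h^0_s$ is $\varepsilon$-Lipschitz on $\mathbb B(0,2\beta r_0)$.

Let $h\in\mathcal L_\varepsilon$, $z\in C$, $\|z\|<r_0$ and $\rho:=\|G_h(z)\|>0$. By (5), there is $\varphi\in\mathcal H$ of norm at most $\alpha/2$ with $(h^0+\varphi)(Bz)=h(Bz)$. By density, some $h'\in\mathcal H_n$ satisfies

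$$\|h'-h^0\|<\alpha,\qquad \|(h'-h)(Bz)\|\le\rho/4.$$

Since $\|G_{h'}(z)\|\le5\rho/4$ and $0\in S_{h'}$, there is $z'\in S_{h'}$ with $\|z'-z\|\le\min\{2n\rho,\|z\|\}$. On $\mathbb B(0,2\beta r_0)$ the maps $h'_s-h_s$ are $2\alpha$-Lipschitz. Therefore

$$\|G_h(z')\|=\|(h'-h)(Bz')\|\le\rho/4+4\alpha\beta n\rho\le\rho/2.$$

This is (6), with constants independent of $h$.

(ii)⇒(i). Given $h\in\mathcal H$, compose each $h_s$ with the radial retraction onto a small ball. The retraction is 2-Lipschitz, so the result lies in $\mathcal L_\varepsilon$ and agrees with $h$ near $0$. This argument also covers remainders defined only near $0$.

(ii)⇒(iii). Choose $\varepsilon'>0$ with $c\varepsilon'\le\varepsilon$ and $2c\varepsilon'\beta\kappa\le1/4$. If $v$ is $\varepsilon'$-compatible with $z$, then $v=h(Bz)$ for some $h\in\mathcal L_{c\varepsilon'}$. Take $z'\in S_h$ with $\|z'-z\|\le2\kappa\|Ez-v\|$. Then $\|Ez'-v\|\le c\varepsilon'\beta\|z'-z\|\le\frac14\|Ez-v\|$.

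(iii)⇒(ii). Decrease $\varepsilon$ so that $\varepsilon\le1$ and $\varepsilon\beta a\le1/4$. For $h\in\mathcal L_\varepsilon$, the choice $v=h(Bz)$ gives (6). □

We now introduce the reduction. All partitions below are partitions of the occurrences, dummies included, in which each class has a single symbol. For such a partition $P$, put

$$V(P):=\{v\in V:\ v_i=v_j\text{ whenever } i\sim_Pj\}.$$

A finer partition gives a larger space. For a nonempty set $K\subseteq Z$, let $\pi(K)$ be the partition in which a pair $(i,j)$ is equivalent exactly when $B_{ij}=0$ on $K$. Write $\pi(z):=\pi(\{z\})$. Then $h(Bz)\in V(\pi(z))$ for every family vanishing at $0$. Conversely, by (5), every element of $V(\pi(z))$ equals $\varphi(Bz)$ for some $\varphi\in\mathcal D(z)$.

**Definition 4** *For a convex set $K\subseteq C$ containing $0$, put $K_{-1}:=\{0\}$ and*

$$P_l:=\pi(K_{l-1}),\qquad K_l:=\{z\in K:\ Ez\in V(P_l)\},\qquad l\ge0.$$

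*The reduced partition of $K$ is $P_K:=P_N$, and its reduced set is $K^\sharp:=K_N$.*

The partition $P_0$ has one class per symbol, so $V(P_0)=\{0\}$ and $K_0$ is the set of solutions in $K$ of the linearized system. By induction, the sets $K_l$ increase and the partitions become finer. The number of classes can increase at most $N$ times, and the process is stationary once a partition repeats. Thus $\pi(K^\sharp)=P_K$. In particular,

$$\|B_{ij}z\|\le2\beta\, d(z,K^\sharp)\quad\text{for all }z\in Z\text{ and } i\sim_{P_K}j. \tag{7}$$

The next lemma shows that arbitrarily small smooth perturbations realize every stage of the refinement.

**Lemma 5** *For any $l\ge0$, $n\ge1$ and $\alpha>0$, there are $z\in K_{l-1}$ and $\varphi\in\mathcal D(z)$ with*

$$\pi(z)=P_l,\qquad Ez=\varphi(Bz),\qquad\|z\|<\alpha,\qquad\|\varphi\|_{C^n}<\alpha.$$

*If $Z$ is finite dimensional, $l\ge1$ and $K_{l-1}$ meets the relative interior $\operatorname{ri}K$, one can take $z\in\operatorname{ri}K$.*

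*Proof.* For $l=0$, take $z=0$ and $\varphi=0$. Suppose $(z,\varphi)$ has been found for $l$.

A convex set contained in none of finitely many subspaces has a point outside all of them. Hence some $u\in K_l$ satisfies $\pi(u)=P_{l+1}$. In the finite dimensional case, if $K_l$ meets $\operatorname{ri}K$, we move $u$ slightly toward a point of the intersection and obtain $u\in\operatorname{ri}K$.

Since $E(u-z)\in V(P_l)=V(\pi(z))$, there is $\psi\in\mathcal D(z)$ with $\psi(Bz)=E(u-z)$. Put $z_t:=z+t(u-z)$. For small $t>0$ we have $z_t\in K_l$, $\varphi+t\psi\in\mathcal D(z_t)$ and

$$(\varphi+t\psi)(Bz_t)=Ez+tE(u-z)=Ez_t.$$

The strict bounds persist for small $t$, and $\pi(z_t)=P_{l+1}$ for all but finitely many $t$. Finally, $z_t\in\operatorname{ri}K$ if $u\in\operatorname{ri}K$. □

We shall twice use a separation of scales. Given $z$, $\rho>0$ and $\Lambda>1$, one of the $p+1$ intervals $(\Lambda^k\rho,\Lambda^{k+1}\rho]$, $0\le k\le p$, contains none of the numbers $\|B_{ij}z\|$. So there is $R\in[\rho,\Lambda^p\rho]$ such that every pair is

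$$\text{either short, }\ \|B_{ij}z\|\le R,\qquad\text{or long, }\ \|B_{ij}z\|>\Lambda R. \tag{8}$$

## 3 First order characterization for polyhedral systems

In this section all spaces are finite dimensional, and $C$ is a finite union of convex polyhedral cones. Any finite union of polyhedra containing $0$ agrees with such a set near $0$.

Fix a fan with union $C$, that is, a finite family $\mathcal F$ of convex polyhedral cones, closed under taking faces, any two of which meet in a common face. One is obtained by cutting $C$ along all the hyperplanes in its description. Each $z\in C$ lies in $\operatorname{ri}K$ for a unique $K\in\mathcal F$. Near $z$, the set $C$ coincides with $z+T_K$, where

$$T_K:=\bigcup\{K'-K:\ K'\in\mathcal F,\ K'\supseteq K\}.$$

We call $K$ *critical* if $K^\sharp$ meets $\operatorname{ri}K$.

**Theorem 6** *Under these assumptions, the following statements are equivalent.*

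*(i). One has*

$$V(P_K)\subseteq E(T_K)\quad\text{for every critical }K\in\mathcal F. \tag{9}$$

*(ii). There are $\kappa,\varepsilon>0$ such that (4) holds for all $h\in\mathcal L_\varepsilon$ and all $z\in C$.*

*(iii). System (3) is stably subregular.*

*(iv). There is a nondecreasing $\omega:[0,\infty)\to[0,\infty)$, with $\omega(t)\to0$ as $t\downarrow0$, such that every $C^\infty$ family $h\in\mathcal H$ with zero Taylor series at $0$ satisfies*

$$d(z,S_h)=O(\omega(\|G_h(z)\|))\quad\text{as } z\to0\text{ in }C.$$

*Proof.* Theorem 2 gives (ii)⇒(iii), and (iii)⇒(iv) holds with $\omega(t)=t$.

(i)⇒(ii). Hoffman's bound [11], applied to finitely many linear systems, provides constants $\mu,a\ge1$ with the following properties for all $K\in\mathcal F$.

- For any collection of the maps $B_{ij}$ and $E_{ij}$, each $z\in K$ lies within $\mu m$ of a point of $K$ at which they all vanish. Here $m$ is the largest norm of their values at $z$.
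- Each $w\in E(T_K)$ equals $Eu$ for some $u\in T_K$ with $\|u\|\le a\|w\|$.

Put $\varepsilon_0:=1/(4\beta\mu)$ and $\gamma:=\min\{\varepsilon_0/8,\,1/(8\beta a)\}$. Let $\Omega_\varepsilon$ be the set of $z\in C$ for which $Ez$ is $\varepsilon$-compatible with $z$.

*Step 1. If $z\in\Omega_{\varepsilon_0}$ and $w\in V(\pi(z))$, there is $u$ with $Eu=w$, $\|u\|\le a\|w\|$ and $z+\tau u\in C$ for small $\tau>0$.*

Let $z\in\operatorname{ri}K$. By the choice of $\mu$ and by (7),

$$d(z,K^\sharp)\le\mu\max_{i\sim_{P_K}j}\|E_{ij}z\|\le2\beta\mu\varepsilon_0\,d(z,K^\sharp)=\tfrac12d(z,K^\sharp).$$

Thus $z\in K^\sharp$, so $K$ is critical and $P_K$ refines $\pi(z)$. By (9), $w\in E(T_K)$, and the claim follows.

*Step 2. Let $y\in\Omega_{\varepsilon_0/2}$ and $w\in V(\pi(y))$. Suppose that $\|w\|\le\gamma\|B_{ij}y\|$ whenever $B_{ij}y\ne0$. Then some $y'\in C$ satisfies $Ey'=Ey+w$ and $\|y'-y\|\le a\|w\|$.*

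By compactness, there is a largest $t\in[0,1]$ for which some $y_t\in C$ satisfies

$$Ey_t=Ey+tw,\qquad\|y_t-y\|\le at\|w\|.$$

If $B_{ij}y=0$, then $E_{ij}y=0$ and $w_{ij}=0$, so $E_{ij}y_t=0$. If $b:=\|B_{ij}y\|>0$, then

$$\|B_{ij}y_t\|\ge b-2\beta a\gamma b\ge\tfrac34b,\qquad\|E_{ij}y_t\|\le\tfrac12\varepsilon_0b+2\gamma b\le\tfrac34\varepsilon_0b.$$

Hence $y_t\in\Omega_{\varepsilon_0}$ and $\pi(y_t)$ refines $\pi(y)$, so that $w\in V(\pi(y_t))$. If $t<1$, Step 1 would allow us to increase $t$. Therefore $t=1$.

*Step 3. We verify (6) on all of $C$.* Set

$$a_1:=1+3\mu(\|E\|+\beta),\qquad\Lambda:=\max\{12\beta\mu,\ 2a_1/\gamma\},\qquad\varepsilon:=\min\Big\{\frac{\varepsilon_0}{4},\ \frac1{2\beta aa_1\Lambda^p}\Big\}.$$

Let $h\in\mathcal L_\varepsilon$, $z\in K\in\mathcal F$ and $\rho:=\|G_h(z)\|>0$. Choose $R$ as in (8). Short pairs satisfy $\|E_{ij}z\|\le2\rho+\varepsilon R\le3R$. So there is $y\in K$ with $\|y-z\|\le3\mu R$ such that $B_{ij}y=0$ and $E_{ij}y=0$ for all short pairs. Long pairs satisfy

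$$\|B_{ij}y\|\ge\Lambda R-6\beta\mu R\ge\Lambda R/2.$$

Put $w:=h(By)-Ey$. The pairs with $B_{ij}y=0$ are exactly the short ones, so $w\in V(\pi(y))$. Moreover,

$$\|w\|\le\rho+(\|E\|+\beta)\|y-z\|\le a_1R.$$

For a long pair this gives $\|w\|\le\gamma\|B_{ij}y\|$, and then

$$\|E_{ij}y\|\le\varepsilon\|B_{ij}y\|+2\|w\|\le\tfrac12\varepsilon_0\|B_{ij}y\|.$$

Step 2 now yields $y'\in C$ with $Ey'=h(By)$ and $\|y'-y\|\le aa_1R$. Consequently,

$$\|y'-z\|\le(3\mu+aa_1)\Lambda^p\rho,\qquad\|G_h(y')\|=\|h(By)-h(By')\|\le\varepsilon\beta aa_1\Lambda^p\rho\le\rho/2.$$

This is (6) with $r_0=\infty$, and (ii) follows.

(iv)⇒(i). Suppose that (9) fails for a critical $K$, and let $\omega$ be given. Since $E(T_K)$ is a closed cone, there is $w\in V(P_K)$ with $d(w,E(T_K))=2$. We construct points $z^n$, numbers $1=\tau_0>\tau_1>\dots>0$, and smooth families $\varphi^n$ that vanish near $0$.

At stage $n$, Lemma 5 with $l=N+1$ gives $z^n\in\operatorname{ri}K$ and $\varphi\in\mathcal D(z^n)$ with

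$$\pi(z^n)=P_K,\qquad Ez^n=\varphi(Bz^n),\qquad\|z^n\|<1/n,\qquad\|\varphi\|_{C^n}<2^{-n}\tau_{n-1}.$$

We take $z^n$ so small that $\varphi^k(Bz)=0$ for all $k<n$ and all $z$ near $z^n$. Choose $\psi\in\mathcal D(z^n)$ with $\psi(Bz^n)=w$. Next choose $r_n>0$ such that, on $\mathbb B(z^n,r_n)$, the set $C$ agrees with $z^n+T_K$ and the maps $\varphi(B\cdot)$, $\psi(B\cdot)$ and $\varphi^k(B\cdot)$, $k<n$, are constant. Finally, put $\varphi^n:=\varphi+\tau_n\psi$, where $\tau_n\in(0,\tau_{n-1})$ is so small that

$$\|\varphi^n\|_{C^n}<2^{-n}\tau_{n-1},\qquad n\,\omega((\|w\|+1)\tau_n)<r_n.$$

The series $h:=\sum_n\varphi^n$ converges in every $C^k$ norm. Its sum belongs to $\mathcal H$, is $C^\infty$, and has zero Taylor series at $0$. For $z\in C\cap\mathbb B(z^n,r_n)$,

$$G_h(z)=E(z-z^n)-\tau_nw-\sum_{k>n}\varphi^k(Bz),$$

and the last sum has norm at most $\tau_n$. Since $z-z^n\in T_K$, we get $\|G_h(z)\|\ge\tau_n>0$. On the other hand, $\|G_h(z^n)\|\le(\|w\|+1)\tau_n$. Hence

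$$d(z^n,S_h)\ge r_n>n\,\omega(\|G_h(z^n)\|),$$

which contradicts (iv). □

**Remark 7** Condition (9) involves finitely many polyhedral cones and can be decided by Fourier–Motzkin elimination. Taking $\omega(t)=1/\log(1/t)$ for small $t>0$, we see that if (9) fails, a single $C^\infty$ family violates every Hölder error bound.

If all $B_j$ vanish, then $V(P_K)=\{0\}$ and (9) is automatic. This is the subregularity of polyhedral multifunctions [19]. The same happens whenever the $B_j$ vanish on $C\cap\ker E$, which is the mechanism behind [15]. At the other extreme, take (2) with a polyhedral, possibly nonconvex, graph and with $g$ as the only symbol. Then (9) requires $E(T_K)=V$ for every $K$ containing a nonzero vector of $\ker E$. This is a primal form of Gfrerer's first order condition.

The next two results show how widely the test applies. Changing the prescribed derivatives by linear maps $M_s:U_s\to V_s$ replaces $E_j$ by $E^M_j:=E_j-M_{s(j)}B_j$. Let $\kappa(M)$ be the least constant such that

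$$d(z,C\cap\ker E^M)\le\kappa(M)\|E^Mz\|\quad\text{for all }z\in C.$$

It is finite by Hoffman's bound. For linear systems under unrestricted perturbations, local boundedness of such constants was characterized in [16].

**Corollary 8** *In the setting of Theorem 6, suppose that no symbol is repeated among the occurrences $1,\dots,N$. The system with $E^M$ in place of $E$ is stably subregular if and only if $\kappa(\cdot)$ is bounded near $M$. This holds for all $M$ outside a semialgebraic set of positive codimension.*

*Proof.* Necessity follows from Theorem 6(ii), applied to linear $h$. Conversely, suppose that $\kappa(\cdot)\le\kappa_0$ near $M$, and let $v$ be $\varepsilon$-compatible with $z\in C$. There are linear maps $M'_{s(j)}$ of norm at most $\varepsilon$ with $M'_{s(j)}B_jz=v_j$. For small $\varepsilon$, some $z'\in C\cap\ker E^{M+M'}$ satisfies $\|z'-z\|\le\kappa_0\|E^Mz-v\|$. Then

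$$\|E^Mz'-v\|\le\varepsilon\beta\kappa_0\|E^Mz-v\|,$$

so Theorem 2(iii) holds. Finally, with Euclidean norms on $Z$ and the $V_s$, the function $\kappa(\cdot)$ is finite and semialgebraic. It is therefore continuous outside a semialgebraic set of positive codimension. □

Repetition cannot be allowed here. The formula $f(2x)=2f(x)$, with $f(0)=0$, fails the test at $x=0$ for every value of $f'(0)$, as $f(x)=f'(0)x+x^2$ shows.

Failure of (9) does not exclude subregularity for particular functions. For nonlinear programs, however, there is then another formula that passes the test.

**Proposition 9** *Let $\Gamma\subseteq\mathbb R^m$ be a convex polyhedral cone and let $A:\mathbb R^n\to\mathbb R^m$ be linear. There is a continuous piecewise linear map $\Phi$ such that the formula $\Phi(x,h(x))\in\Gamma$ is stably subregular and has the following property. If $g=A+h$ is $C^1$ with $h(0)=0$ and $Dh(0)=0$, then $g-\Gamma$ is metrically subregular at $(0,0)$ if and only if $g(x)=\Phi(x,h(x))$ near $0$.*

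*Proof.* Use the maximum norm on $\mathbb R^m$. Let $\Pi$ be the Euclidean projection onto $D:=\Gamma+A\mathbb R^n$, and let $\operatorname{tr}(w,t)$ truncate each coordinate of $w$ to $[-t,t]$. Define

$$\Phi(x,v):=Ax+\Pi v+\operatorname{tr}\big(v-\Pi v,\ \tfrac12d(Ax+\Pi v,\Gamma)\big).$$

Put $\rho(x):=d(Ax+\Pi h(x),\Gamma)$. Since $\Pi h(x)\in D$, Hoffman's bound gives $x'$ with $Ax'+\Pi h(x)\in\Gamma$ and $\|x'-x\|\le\mu\rho(x)$, where $\mu$ depends only on $A$ and $\Gamma$. For $x$ near $0$,

$$\rho(x')\le\|\Pi h(x')-\Pi h(x)\|\le\rho(x)/2.$$

Iteration yields $d(x,\rho^{-1}(0))\le2\mu\rho(x)$ near $0$. The number $d(\Phi(x,h(x)),\Gamma)$ lies between $\rho(x)/2$ and $3\rho(x)/2$. This proves stable subregularity and the "if" part.

Conversely, let $g-\Gamma$ be subregular, and let $\hat x$ be a point of $g^{-1}(\Gamma)$ nearest to $x$. Then $h(\hat x)\in D$. As $x\to0$,

$$e(x):=\|h(x)-\Pi h(x)\|\le\sqrt m\,\|h(x)-h(\hat x)\|=o(\|x-\hat x\|)=o(d(g(x),\Gamma)).$$

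Since $d(g(x),\Gamma)\le\rho(x)+e(x)$, we have $e(x)\le\rho(x)/2$ near $0$. The truncation is then inactive, so $\Phi(x,h(x))=g(x)$. □

## 4 First order characterization for smooth-convex systems

We return to Banach spaces and assume that $C$ is closed and convex. Apply Definition 4 to $K=C$, with sets $C_l$ and reduced set $C^\sharp$, and write $P:=P_C$. Since $\pi(C^\sharp)=P$, every $G_h$ maps $C^\sharp$ into $V(P)$.

We call $G_h:C^\sharp\to V(P)$ the *reduced system*. It keeps one equation from each class of $P$ that contains no dummy. The other nonlinear equations have been replaced by the linear equations that define $C^\sharp$ within $C$. Put

$$\delta_\varepsilon(z):=\max_{(i,j)}\big(\|E_{ij}z\|-\varepsilon\|B_{ij}z\|\big)\ge0.$$

**Theorem 10** *Let $C$ be closed and convex. System (3) is stably subregular if and only if*

$$V(P)=\bigcup_{t>0}tE(C^\sharp) \tag{10}$$

*and there are $\kappa,\varepsilon>0$ such that*

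$$d(z,C^\sharp)\le\kappa\,\delta_\varepsilon(z)\quad\text{for all } z\in C\text{ near }0. \tag{11}$$

*In that case, for every $h\in\mathcal H$, the reduced system is metrically regular at $(0,0)$ and has the same solutions near $0$ as (3).*

*Proof.* Assume (10) and (11), and let $h\in\mathcal H$. By the Robinson–Ursescu theorem [18], a closed convex multifunction between Banach spaces with absorbing range is metrically regular at each of its zeros. Thus $E:C^\sharp\to V(P)$ is metrically regular at $(0,0)$. This property survives the addition of a map with Lipschitz modulus zero at the point [6, Theorem 5E.1]. So the reduced system is metrically regular.

Near $0$ we have $\delta_\varepsilon(z)\le2\|G_h(z)\|$. By (11), each $z\in C$ near $0$ lies within $3\kappa\|G_h(z)\|$ of some $y\in C^\sharp$. In particular, solutions near $0$ lie in $C^\sharp$. Also,

$$d(y,S_h)=O(\|G_h(y)\|)=O(\|G_h(z)\|),$$

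which proves (4).

Conversely, assume stable subregularity, and take $\kappa,\varepsilon,r$ from Theorem 2(ii).

*Proof of (10).* We show by induction that $V(P_l)=\bigcup_{t>0}tE(C_l)$. This is clear for $l=0$. For $l\ge1$, Lemma 5 gives $z\in C_{l-1}$ and $\varphi\in\mathcal D(z)\cap\mathcal L_{\varepsilon/2}$ with $\|z\|<r$, $\pi(z)=P_l$ and $Ez=\varphi(Bz)$.

Given $w\in V(P_l)$, choose $\psi\in\mathcal D(z)$ with $\psi(Bz)=w$. For small $\tau>0$, the family $h:=\varphi+\tau\psi$ lies in $\mathcal L_\varepsilon$, and $\|G_h(z)\|=\tau\|w\|$. Hence some $z'\in S_h$ lies within $2\kappa\tau\|w\|$ of $z$. For small $\tau$, local constancy gives $Ez'=Ez+\tau w$, so $z'\in C_l$.

By the induction hypothesis, $-Ez=tEu$ for some $t>0$ and $u\in C_{l-1}$. The point $(z'+tu)/(1+t)$ belongs to $C_l$ and is mapped by $E$ to $\tau w/(1+t)$. This completes the induction.

*Proof of (11).* Put $\Lambda:=6N$, and choose $\varepsilon'>0$ with

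$$2c\varepsilon'\le\varepsilon,\qquad 4\kappa\varepsilon'\beta\Lambda^p<1.$$

Suppose that $z\in C$, $\|z\|<r$, $d:=d(z,C^\sharp)>0$ and $\delta_{\varepsilon'}(z)\le\varepsilon'd$. It suffices to reach a contradiction.

Apply (8) with $\rho=2\beta d$. Since $\Lambda\ge2$, being a short pair is an equivalence relation. Denote the resulting partition by $Q$. By (7), $P$ refines $Q$. Choose a representative in each class of $Q$, taking the dummy when the class has one. Distinct representatives $i,k$ with the same symbol satisfy

$$\|B_{ik}z\|>6NR,\qquad\|E_{ik}z\|\le\varepsilon'd+\varepsilon'\|B_{ik}z\|\le2\varepsilon'\|B_{ik}z\|.$$

Lemma 3 gives $h\in\mathcal L_\varepsilon$ with $h_{s(i)}=E_iz$ on $\mathbb B(B_iz,2R)$ for each representative $i$.

If $j$ has representative $i$, then $h_{s(j)}(B_jz)=E_iz$ and $\|E_{ji}z\|\le2\varepsilon'R$. Thus $\|G_h(z)\|\le4\varepsilon'\beta\Lambda^pd$, and some $z'\in S_h$ satisfies $\|z'-z\|<d$. For the same $j$ and $i$,

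$$\|B_jz'-B_iz\|\le\beta d+R\le2R,$$

so $E_jz'=h_{s(j)}(B_jz')=E_iz$. It follows that $Ez'\in V(Q)\subseteq V(P)$, that is, $z'\in C^\sharp$. This contradicts the definition of $d$. □

**Remark 11** For inclusion (2) there is one occurrence, so there are only two possible partitions. If the occurrence is separated from its dummy, then $C^\sharp=C$, condition (11) is automatic, and (10) is Robinson's condition. Otherwise $C^\sharp=\{0\}$, condition (10) is automatic, and (11) is strong subregularity. This is the dichotomy of [17, Proposition 8].

Condition (11) simplifies for many sets used in optimization. A closed convex set $C$ in finite dimensions is *amenable* if every face $C'$ satisfies

$$d(z,C')=O\big(d(z,C)+d(z,\operatorname{aff}C')\big)$$

on bounded sets [14, Proposition 3.2]. Polyhedra and spectrahedra are amenable [14, Proposition 3.4 and Corollary 3.5]. This covers second order cone and semidefinite constraints.

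**Corollary 12** *Let the spaces be finite dimensional, and put $L:=E^{-1}(V(P))$, so that $C^\sharp=C\cap L$.*

*(i). If $C$ is amenable, then (3) is stably subregular if and only if (10) holds and*

$$d(z,C\cap L)=O(d(z,L))\quad\text{for } z\in C\text{ near }0. \tag{12}$$

*(ii). If $C=\{z:Az\le0\}$, then (3) is stably subregular if and only if $V(P)\subseteq E(C)$. For rational matrices $A,B_j,E_j$, this can be decided in polynomial time.*

*Proof.* (i). The seminorms $d(z,L)$ and $\nu(z):=\max_{i\sim_Pj}\|E_{ij}z\|$ have the same kernel, so they are equivalent. By (7),

$$\nu(z)\le\delta_\varepsilon(z)+2\varepsilon\beta\, d(z,C^\sharp).$$

Hence (12) implies (11) for small $\varepsilon$.

Now assume (11). Lemma 5 gives $z^0\in C^\sharp$, arbitrarily near $0$, such that $\pi(z^0)=P$ and $Ez^0$ is $\varepsilon/2$-compatible with $z^0$. Near $z^0$, the pairs that are not equivalent in $P$ contribute negative terms to $\delta_\varepsilon$, so $\delta_\varepsilon\le\nu$ there. Consequently, for some $\kappa'$, we have $d(z,C^\sharp)\le\kappa'd(z,L)$ for $z\in C$ near $z^0$. The same then holds near some $z^1\in\operatorname{ri}C^\sharp$.

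Let $C'$ be the face of $C$ with $z^1\in\operatorname{ri}C'$. It contains $C^\sharp$, and so

$$d(z,\operatorname{aff}C')\le\kappa'd(z,L)$$

for $z\in C$ near $z^1$. Both sides are positively homogeneous in $z-z^1$, and $C$ is convex, so this inequality holds on all of $C$. Amenability gives $d(z,C')=O(d(z,L))$ on bounded subsets of $C$. Since $L$ meets $\operatorname{ri}C'$, we also have

$$d(z,C'\cap L)=O(d(z,C')+d(z,L))$$

on bounded sets [14, Proposition 2.4]. As $C'\cap L=C\cap L$, estimate (12) follows.

(ii). Hoffman's bound gives (12), and (10) reduces to the stated inclusion. The span of $C_l$ is found by solving one linear program for each row of $A$, to identify the inequalities that are equalities throughout $C_l$. Comparing the $B_j$ on this span gives $P_{l+1}$. There are at most $N$ rounds, and each uses only the original matrices and their differences. The final inclusion is checked by linear programming on a basis of $V(P)$ and its negatives. □

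**Example 13** Let $f,g$ be real $C^1$ functions that vanish at $0$ together with their derivatives. Near the origin, consider

$$x=t+f(y),\qquad y=t+f(x),\qquad g(x)\le g(y).$$

Take $z=(x,y,t,a,b)$ and $C=\{a\le b\}$. Occurrences $1,\dots,4$ are

$$x-t=f(y),\qquad y-t=f(x),\qquad a=g(x),\qquad b=g(y).$$

Then $C_0=\{x=y=t,\ a=b=0\}$. The partition $P_1$ has the classes $\{1,2\}$ and $\{3,4\}$, with each dummy alone. Next, $C_1=\{x=y,\ a=b\}$ and $P_2=P_1$. Since $E(C_1)=V(P_1)$, the system is subregular for all such $f,g$.

For $f(u)=g(u)=u^2$, the solutions form a curve tangent to $(1,1,1)$. The last constraint has zero gradient at $0$ and zero second derivative in that direction, and it is violated along sequences approaching $0$ in that direction. The Jacobian has rank two at $0$ and rank three where $x\ne y$. Thus the constant rank condition of [2], directional quasi-normality [3], Gfrerer's first order condition, and the second order conditions of [7], [17] all fail.

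Now replace the second occurrence of $f$ by an unrelated function $\tilde f$ with the same value and derivative at $0$. Then $C_1=\{a=b\}$, and the next round separates occurrences 3 and 4. The test fails, because $E(C)\subseteq\{v_3\le v_4\}$. The two systems have the same Jacobian at the origin, and each constraint depends on the same variables. Only the repetition of $f$ distinguishes them.

## References

[1] Alpern, B., Wegman, M. N., Zadeck, F. K., *Detecting equality of variables in programs*, Proc. 15th ACM Symposium on Principles of Programming Languages (1988), 1–11.

[2] Andreani, R., Haeser, G., Schuverdt, M. L., Silva, P. J. S., *Two new weak constraint qualifications and applications*, SIAM J. Optim. **22** (2012), 1109–1135.

[3] Bai, K., Ye, J. J., Zhang, J., *Directional quasi-/pseudo-normality as sufficient conditions for metric subregularity*, SIAM J. Optim. **29** (2019), 2625–2649.

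[4] Benko, M., Červinka, M., Hoheisel, T., *Sufficient conditions for metric subregularity of constraint systems with applications to disjunctive and ortho-disjunctive programs*, arXiv:1906.08337.

[5] Dontchev, A. L., Gfrerer, H., Kruger, A. Y., Outrata, J. V., *The radius of metric subregularity*, arXiv:1807.02198.

[6] Dontchev, A. L., Rockafellar, R. T., Implicit Functions and Solution Mappings, 2nd ed., Springer, New York (2014).

[7] Gfrerer, H., *First order and second order characterizations of metric subregularity and calmness of constraint set mappings*, SIAM J. Optim. **21** (2011), 1439–1474.

[8] Gfrerer, H., Klatte, D., *Lipschitz and Hölder stability of optimization problems and generalized equations*, Math. Program. **158** (2016), 35–75.

[9] Gfrerer, H., Kruger, A. Y., *Radius theorems for subregularity in infinite dimensions*, arXiv:2206.10347.

[10] Golubitsky, M., Stewart, I., Török, A., *Patterns of synchrony in coupled cell networks with multiple arrows*, SIAM J. Appl. Dyn. Syst. **4** (2005), 78–100.

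[11] Hoffman, A. J., *On approximate solutions of systems of linear inequalities*, J. Research Nat. Bur. Standards **49** (1952), 263–265.

[12] Izmailov, A. F., Solodov, M. V., *On error bounds and Newton-type methods for generalized Nash equilibrium problems*, Comput. Optim. Appl. **59** (2014), 201–218.

[13] Lewis, A. S., *The structured distance to ill-posedness for conic systems*, Math. Oper. Res. **29** (2004), 776–785.

[14] Lourenço, B. F., Roshchina, V., Saunderson, J., *Amenable cones are particularly nice*, arXiv:2011.07745.

[15] Luo, Z.-Q., Tseng, P., *On the linear convergence of descent methods for convex essentially smooth minimization*, SIAM J. Control Optim. **30** (1992), 408–425.

[16] Luo, Z.-Q., Tseng, P., *Perturbation analysis of a condition number for linear systems*, SIAM J. Matrix Anal. Appl. **15** (1994), 636–660.

[17] Ngai, H. V., Tinh, P. N., *Metric subregularity of multifunctions and applications*, preprint.

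[18] Robinson, S. M., *Regularity and stability for convex multivalued functions*, Math. Oper. Res. **1** (1976), 130–143.

[19] Robinson, S. M., *Some continuity properties of polyhedral multifunctions*, Math. Programming Stud. **14** (1981), 206–214.
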